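\documentclass[10pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\thit}{t_{\rm hit}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf Separable convex optimization along a known Markov chain:\\
splitting, acceleration and nearly tight complexity}
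\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linearly constrained separable convex problems with $M$ blocks, when one block subproblem is solved exactly per step and the active block follows an irreducible Markov chain with known transition matrix. For every such chain we determine the dimension-free oracle complexity up to logarithmic factors. Apart from an additive maximal hitting time, it is governed by the diameter of the set of hitting-time vectors in a weighted Euclidean seminorm. The upper bound comes from an accelerated splitting method with nonergodic output, which uses the problem parameters and updates $O(M)$ stored vectors per step. The lower bound holds for all randomized methods in sufficiently high dimension. Both bounds cover convex and partially strongly convex objectives and, by duality, smooth strongly convex finite sums. For lazy, reversible and transitive chains and equally smooth summands, the factor $\sqrt M$ of independent sampling is replaced, up to logarithms, by the intersection time of two independent copies of the chain.
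\end{abstract}

\medskip\noindent{\bf Keywords:} separable convex optimization, multi-block splitting, Markovian sampling, acceleration, mixed-type rate, lower bound, hitting time, capacity

\section{Introduction}
We study the multi-block problem
\begin{equation}\label{eq:P}
\min_{x}\ F(x):=\sum_{i=1}^M f_i(x_i)\quad{\rm s.t.}\quad Ax:=\sum_{i=1}^M A_ix_i=b,
\end{equation}
where $M\ge2$, $b\in\R^r$, and each $f_i$ is proper, closed and convex. A splitting method sees the $i$-th block through the subproblem
\begin{equation}\label{eq:oracle}
x_i(y,\sigma)\in\argmin_{x_i}\Big\{f_i(x_i)+\dual{y,A_ix_i}+\frac\sigma2\nm{A_ix_i}^2\Big\},
\end{equation}
as in the alternating direction method of multipliers (ADMM). For two alternating blocks, Luo and Zhang \cite{LZ} obtained nonergodic mixed-type rates by giving each block its own scaling factor. They left the multi-block Gauss--Seidel case open.

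With many blocks, the best possible rate depends on the order of the updates. We let the active block $i_k$ follow an irreducible Markov chain on $\{1,\dots,M\}$ with a known transition matrix. The cyclic Gauss--Seidel order and independent sampling are both of this form. So is a random walk through a network whose nodes hold the blocks. Our question is which property of the chain determines the complexity.

Let $h_j(i)$ be the expected time to reach $j$ from $i$. Put $h(i)=(h_1(i),\dots,h_M(i))$ and $\thit=\max_{i,j}h_j(i)$. For positive weights $w\in\R^M$, define
\begin{equation}\label{eq:H}
\nm{a}_w:=\min_{c\in\R}\Big(\sum_{j=1}^M w_j(a_j-c)^2\Big)^{1/2},\qquad
H(w):=\max_{i,l}\nm{h(i)-h(l)}_w .
\end{equation}
Suppose that $f_i-\frac{\mu_i}2\nm{A_i\cdot}^2$ is convex with $\mu_i\ge0$, that the subproblems are solvable, and that a saddle point satisfies $\sum_i\nm{A_ix_i^*}^2\le D^2$ and $\nm{\lambda^*}\le R$. We prove that the number of steps needed to reach $|F(x)-F^*|\le\varepsilon$ and $\nm{Ax-b}\le\varepsilon/R$ with probability $2/3$ is, up to logarithmic factors,
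\begin{equation}\label{eq:main}
\thit+\frac{R\,H(w)}{\sqrt\varepsilon},\qquad w_i=\frac1{\mu_i+\varepsilon/D^2}.
\end{equation}
Three points should be noted. (i) The chain may be periodic or nonreversible. (ii) The upper bound is \emph{nonergodic}: each block of the output solves one subproblem \eqref{eq:oracle}. The method uses $\mu_i,D,R,\varepsilon$ and a central memory of $O(M)$ vectors. (iii) The lower bound holds for every randomized method, with no span assumption, once the dimension is large enough.

The same analysis applies to the finite sum $\frac1M\sum_i g_i(\lambda)+\frac\theta2\nm\lambda^2$ with convex $L$-smooth $g_i$. Under independent uniform sampling, its complexity is $M+\sqrt M\sqrt{L/\theta}$ up to logarithms. For a lazy, reversible and transitive chain, we show that it is, again up to logarithms,
\[
\thit+t_{\rm int}\sqrt{L/\theta},
\]
where $t_{\rm int}$ is the expected time until the trajectories of two independent copies of the chain intersect. The familiar $\sqrt M$ is the birthday-paradox value of $t_{\rm int}$. In particular, the lazy walk on a discrete torus of fixed dimension $d\ge5$ does as well as independent sampling, although its mixing time is of order $M^{2/d}$. For $d\le3$ and ill-conditioned problems, every method loses a power of $M$.

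\subsection{Outline}
The remainder of the introduction reviews earlier work. Section~\ref{sec:model} fixes the model and states the main theorems. The method is analyzed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:examples} evaluates $H$ for several schedules, and Section~\ref{sec:conclu} lists what remains open.

\subsection{Deterministic and independent schedules}
For two blocks, nonergodic $O(1/k)$ rates appear in \cite{LiLin,LZ}, the rate $O(1/k^2)$ under partial strong convexity appears in \cite{LZ}, and lower bounds are given in \cite{LiLin,OX}. The direct cyclic extension of ADMM to three blocks can diverge \cite{CHYY}. Zhang and Jaillet \cite{ZJ} obtained accelerated ergodic rates when the blocks are updated with prescribed different periods.

For finite sums, Woodworth and Srebro \cite{WS} showed that the coefficient of $\sqrt{L/\theta}$ is of order $M$ for deterministic methods and $\sqrt M$ for randomized ones, even with proximal oracles. Optimal randomized methods are given in \cite{AZ,LanZhou,ZX}. General sampling laws are allowed in \cite{CERS}, with samples that are independent across iterations.

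\subsection{Markovian schedules}
Incremental methods driven by a Markov chain were studied in \cite{JRJ,DAJJ}. Later work treats coordinate descent \cite{SSXY}, random-walk ADMM \cite{Mao}, token algorithms \cite{Hen}, and acceleration under Markovian noise \cite{Bez}. These analyses rely on mixing or spectral gap estimates. Even \cite{Even} proved lower bounds involving the hitting time and gave a variance-reduced method whose complexity depends on it; see also \cite{PL}.

We are not aware of earlier upper and lower bounds that match, for each given chain, when the regularity of each block is prescribed. The two obvious reductions are polynomially suboptimal. On the five-dimensional torus, thinning the walk to nearly independent samples gives the coefficient $M^{2/5}\sqrt M$, and collecting full gradients gives at least $M$. The correct coefficient is $\sqrt M$.

\subsection{Lyapunov functions and chain instances}
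We use several known devices. Lyapunov functions that depend on the state of a chain are standard for jump linear systems \cite{CFM}, and correctors built from the Poisson equation are standard in stochastic approximation \cite{BMP}. Our memory variable is extrapolated as in \cite{LZ}, but on the conjugate side. This turns a proximal step into a gradient evaluation, in the spirit of \cite{LanZhou}.

The hard instance splits a chain function into odd and even links \cite{AS}, which are placed far apart as in \cite{Even}. It uses the flat regions and random frames of \cite{WS}, and a radial term that handles large queries (cf.\ \cite{DG}). Capacities of nonreversible chains are treated in \cite{GL}.

Two steps are new. We weight the \emph{indefinite} primal-dual pairing of each block by its hitting time, so that $H(w)$ controls the positivity of the Lyapunov function. We then place the hard instance on level sets of $h(i)-h(l)$, which makes the same quantity appear in the lower bound.

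\section{Markovian Block Schedules}\label{sec:model}
\subsection{Preliminaries}
We write $a\lesssim a'$ if $a\le Ca'$ for a universal constant $C$, and $a\asymp a'$ if also $a'\lesssim a$. The unit vectors of $\R^M$ are $e_1,\dots,e_M$. For weights $w$, put $W=\sum_jw_j$ and $w(S)=\sum_{j\in S}w_j$.

Let $(i_k)_{k\ge0}$ have the irreducible transition matrix $P$ and the stationary law $\pi$. We use the convention $h_i(i)=0$, and note that $\thit\ge1$. Conditioning on the first step, and using that the mean return time to $i$ is $1/\pi_i$, gives
\begin{equation}\label{eq:drift}
\sum_{l}P_{il}\,h(l)=h(i)-\one+e_i/\pi_i .
\end{equation}

\begin{lem}\label{lem:hit}
For all $i,l$ and all $V\in\R^M$,
\begin{gather}
1/\pi_i\le2\thit,\qquad \sqrt{w_i(W-w_i)/W}=\nm{e_i}_w\le\pi_iH(w),\label{eq:ei}\\
\sum_j\pi_j\big(h_j(i)-h_j(l)\big)\big((I-P)V\big)_j=V_l-V_i.\label{eq:adjoint}
\end{gather}
\end{lem}
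\begin{proof}
The $i$-th entry of \eqref{eq:drift} gives $1/\pi_i\le1+\thit$. Moreover, $e_i/\pi_i-\one$ is a convex combination of the vectors $h(l)-h(i)$, and $\nm\cdot_w$ is a seminorm that vanishes on $\one$. This proves \eqref{eq:ei}.

Next, let $U_{ij}=\pi_jh_j(i)$. Then \eqref{eq:drift} reads $(I-P)U=\one\pi^\top-I$. Hence $I-P$ annihilates $U(I-P)V+V$, and this vector is constant by irreducibility. Comparing its entries $i$ and $l$ gives \eqref{eq:adjoint}.
\end{proof}

\begin{assum}\label{as:f}
Each $f_i$ is proper and closed, and $\tilde f_i:=f_i-\frac{\mu_i}2\nm{A_i\cdot}^2$ is convex, where $\mu_i\ge0$. The subproblem \eqref{eq:oracle} has a minimizer whenever $\sigma\ge0$ and $\sigma+\mu_i>0$.
\end{assum}

Constraint sets may be included in $f_i$. If $f_i$ is $m$-strongly convex and $A_i\neq0$, one can take $\mu_i=m/\nm{A_i}^2$. Define the convex function $\psi_i(p)=\sup_{x_i}\{-\dual{p,A_ix_i}-\tilde f_i(x_i)\}$. The optimality condition of \eqref{eq:oracle} gives
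\begin{equation}\label{eq:subgrad}
z=A_ix_i(y,\sigma)\quad\Longrightarrow\quad -z\in\partial\psi_i\big(y+(\sigma+\mu_i)z\big).
\end{equation}

When all $\mu_i>0$, we also consider the penalized problem $\min F(x)+\frac1{2\theta}\nm{Ax-b}^2$ with $\theta>0$. Its dual is the finite sum
\begin{equation}\label{eq:D}
\min_{\lambda\in\R^r}\ \sum_{i=1}^M\varphi_i(\lambda)+\dual{b,\lambda}+\frac\theta2\nm\lambda^2,\qquad \varphi_i(\lambda):=f_i^*(-A_i^\top\lambda).
\end{equation}
By \eqref{eq:subgrad} and the monotonicity of $\partial\psi_i$, the map $y\mapsto A_ix_i(y,0)=-\nabla\varphi_i(y)$ is $1/\mu_i$-Lipschitz. The minimizer $\lambda^*$ of \eqref{eq:D} and the vectors $z_i^*=A_ix_i(\lambda^*,0)$ satisfy
\begin{equation}\label{eq:kkt}
\sum_iz_i^*-b=\theta\lambda^*,\qquad -z_i^*\in\partial\psi_i(p_i^*),\qquad p_i^*:=\lambda^*+\mu_iz_i^* .
\end{equation}
Conversely, every convex $\varphi_i$ with $1/\mu_i$-Lipschitz gradient arises from $f_i=\varphi_i^*$ and $A_i=-I$. Then \eqref{eq:oracle} is the gradient oracle of $\varphi_i$ for $\sigma=0$, and is equivalent to its proximal oracle for $\sigma>0$.

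\subsection{Oracle model and main results}
A \emph{method} knows $P$, the $A_i$, $b$, the accuracy, and the parameters of the problem class. At step $k$ it observes $i_k$ and chooses a pair $(y,\sigma)$ allowed by Assumption~\ref{as:f}. It receives $x_{i_k}(y,\sigma)$ and the value of $f_{i_k}$ at this point. It may randomize, and its memory and side computations are unrestricted. The instance is fixed before the chain is run.

The \emph{complexity} of a class is the least $K$ with the following property. In every dimension, some method succeeds after $K$ steps with probability at least $2/3$, for every instance and every initial state.

Our lower bounds lose the square root of
\[
\ell(w):=1+\min\big\{\ln(W/\min\nolimits_jw_j),\ 2\ln(2\thit)\big\},
\]
which is at most $1+\ln M$ for equal weights.

\begin{thm}\label{thm:P}
Let $P$ be irreducible, $\mu_i\ge0$ and $D,R,\varepsilon>0$. Consider the problems \eqref{eq:P} that satisfy Assumption~\ref{as:f} and for which $F(x)+\dual{\lambda,Ax-b}$ has a saddle point with $\sum_i\nm{A_ix_i^*}^2\le D^2$ and $\nm{\lambda^*}\le R$. Let $N$ be the complexity of finding $\hat x$ with
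\[
|F(\hat x)-F^*|\le\varepsilon,\qquad\nm{A\hat x-b}\le\varepsilon/R .
\]
Then, with $w_i=(\mu_i+\varepsilon/D^2)^{-1}$,
\[
\thit+\frac{R\,H(w)}{\sqrt{\ell(w)\,\varepsilon}}\ \lesssim\ N\ \lesssim\
\Big(\thit+\frac{R\,H(w)}{\sqrt\varepsilon}\Big)\ln\Big(M+\frac{MDR}\varepsilon\Big).
\]
In the upper bound, each $\hat x_i$ is the solution of a subproblem \eqref{eq:oracle}.
\end{thm}

\begin{thm}\label{thm:D}
Let $P$ be irreducible, $\mu_i>0$, $\theta>0$ and $0<\varepsilon\le1/2$. Let $N_\theta$ be the complexity of finding $\hat\lambda$ with $\nm{\hat\lambda-\lambda^*}\le\varepsilon\nm{\lambda^*}$ for the problems \eqref{eq:D} under Assumption~\ref{as:f}. Then, with $w_i=1/\mu_i$ and $\kappa=1+W/\theta$,
\[
\thit+\frac{H(w)}{\sqrt{\ell(w)\,\theta}}\ln\frac1\varepsilon\ \lesssim\ N_\theta\ \lesssim\
\Big(\thit+\frac{H(w)}{\sqrt\theta}\Big)\ln\frac{M\kappa}\varepsilon .
\]
If $\max_iw_i\le W/2$, the upper bound uses only gradients of the $\varphi_i$.
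\end{thm}

\section{The Splitting Method}\label{sec:upper}
We first treat \eqref{eq:D}. Until Section~\ref{sec:mixed}, we assume $\mu_i>0$ and write $w_i=1/\mu_i$ and $H=H(w)$. Set
\begin{equation}\label{eq:alpha}
T=\thit+H/\sqrt\theta,\qquad\alpha=1/(2T),\qquad\tau_i=\alpha/\pi_i .
\end{equation}
Let $G=\diag(\mu)+\theta^{-1}\one\one^\top$. Matrices of order $M$ act blockwise on $\xi\in(\R^r)^M$, and we identify quadratic forms with their symmetric matrices. Define
\[
q_j(\xi)=\dual{\xi_j,(G\xi)_j},\qquad
q(\xi)=\sum_jq_j(\xi)=\sum_j\mu_j\nm{\xi_j}^2+\theta\nm\eta^2,\qquad\eta:=\frac1\theta\sum_j\xi_j .
\]
Each $q_j$ is indefinite, while $q$ is positive definite. To the state $i$ we attach the forms
\begin{equation}\label{eq:Q}
Q_i=\sum_j\big(1+\alpha[h_j(i)-h_j(1)]\big)\,q_j,\qquad Q_i^+=Q_i+\tau_iq_i .
\end{equation}
The coefficient of $q_j$ acts as a clock for block $j$. By \eqref{eq:drift}, in expectation it runs down by $\alpha$ at every step and is wound up by $\tau_j$ at every visit. Hence
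\begin{equation}\label{eq:Qdrift}
Q_i^+=\sum_lP_{il}Q_l+\alpha q .
\end{equation}

The remaining parameters are
\[
\rho_i=\sqrt{\frac{G_{ii}}{(G^{-1})_{ii}}},\qquad
s_i=\begin{cases}\rho_i/\mu_i-1,&w_i\le W/2,\\0,&w_i>W/2,\end{cases}\qquad
\sigma_i=\frac{\rho_i}{1+s_i}-\mu_i,
\]
and the gain vectors $\Gamma_i=\frac{\tau_i}2(Q_i^+)^{-1}(G+\rho_iI)e_i\in\R^M$. Lemma~\ref{lem:param} shows that they are well defined. Note that $\sigma_i=0$ for all blocks except at most one.

The method stores $v,p\in(\R^r)^M$. With $i=i_k$, one step reads
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
\lambda_k&=\theta^{-1}\Big(\sum\nolimits_jv^k_j-b\Big),\\
y_k&=\big(s_ip_i^k+\lambda_k-(\rho_i-\mu_i)v_i^k\big)/(1+s_i),\\
z_k&=A_ix_i(y_k,\sigma_i),\\
p_i^{k+1}&=y_k+(\sigma_i+\mu_i)z_k,\qquad p_j^{k+1}=p_j^k\quad(j\ne i),\\
v_j^{k+1}&=v_j^k+(\Gamma_i)_j\,(z_k-v_i^k)\qquad(1\le j\le M).
\end{aligned}
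\right.
\end{equation}
To initialize, we follow the chain until every block has been visited, and set
\begin{equation}\label{eq:init}
v_j^0=A_jx_j(0,0),\qquad p_j^0=\mu_jv_j^0 .
\end{equation}
The step counter is then reset to zero.

\subsection{Estimates for the parameters}
\begin{lem}\label{lem:param}
For every $i$, we have $\frac12q\le Q_i\le\frac32q$, and $Q_i^+$ is positive definite. Moreover, $s_i,\sigma_i\ge0$, $\tau_is_i\le1$, and
\begin{equation}\label{eq:wave}
\frac{\tau_i}{4\rho_i}\nm{(G\xi)_i-\rho_i\xi_i}^2\le\frac14q(\xi)\qquad\forall\,\xi\in(\R^r)^M .
\end{equation}
\end{lem}
\begin{proof}
Let $a=h(i)-h(1)$, and let $c$ be the $w$-weighted mean of its entries. Then $|a_j|\le\thit$ and $|c|\le\thit$, and
\[
\sum_ja_jq_j(\xi)=\sum_ja_j\mu_j\nm{\xi_j}^2+c\,\theta\nm\eta^2+\Big\langle\sum_j(a_j-c)\xi_j,\eta\Big\rangle .
\]
By the Cauchy--Schwarz inequality, the absolute value of the last term is at most
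\[
H\Big(\sum_j\mu_j\nm{\xi_j}^2\Big)^{1/2}\nm\eta\le\frac{H}{2\sqrt\theta}\,q(\xi).
\]
Thus $|Q_i-q|\le\alpha Tq=q/2$, and $Q_i^+$ is positive definite by \eqref{eq:Qdrift}.

Since $G^{-1}=\diag(w)-ww^\top/(\theta+W)$, we have
\[
\frac{\rho_i^2}{\mu_i^2}=\Big(1+\frac{w_i}\theta\Big)\frac{\theta+W}{\theta+W-w_i},\qquad
G_{ii}(G^{-1})_{ii}=1+\frac{w_i(W-w_i)}{\theta(\theta+W)}\le1+\frac{\nm{e_i}_w^2}\theta .
\]
In particular $\rho_i\ge\mu_i$, so $s_i,\sigma_i\ge0$. If $w_i\le W/2$, then $w_i\le2\nm{e_i}_w^2$, and
\[
s_i\le\sqrt{2+2w_i/\theta}-1\le\tfrac12+2\nm{e_i}_w/\sqrt\theta .
\]
By \eqref{eq:ei}, this gives $\tau_is_i\le\alpha\thit+2\alpha H/\sqrt\theta\le1$.

Finally, the vector $a'=(G-\rho_iI)e_i$ satisfies
\[
a'^\top G^{-1}a'=2\rho_i\Big(\sqrt{G_{ii}(G^{-1})_{ii}}-1\Big)\le2\rho_i\nm{e_i}_w/\sqrt\theta .
\]
We also have $\nm{\sum_ja'_j\xi_j}^2\le(a'^\top G^{-1}a')\,q(\xi)$. By \eqref{eq:ei}, the left side of \eqref{eq:wave} is therefore at most $\alpha Hq(\xi)/(2\sqrt\theta)\le q(\xi)/4$.
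\end{proof}

\subsection{Analysis of one step}
By \eqref{eq:kkt}, the convex function $B_j(p)=\psi_j(p)-\psi_j(p_j^*)+\dual{z_j^*,p-p_j^*}$ is nonnegative and vanishes at $p_j^*$. Our discrete Lyapunov function is
\begin{equation}\label{eq:Ek}
\mathcal E_k=Q_{i_k}(z^*-v^k)+\sum_j\tau_js_j\big(1+\alpha h_j(i_k)\big)B_j(p_j^k).
\end{equation}
It is finite by \eqref{eq:subgrad}.

\begin{lem}\label{lem:step}
For the scheme \eqref{eq:scheme}--\eqref{eq:init} and every $k\ge0$,
\[
(1+2\alpha/3)\,\E[\mathcal E_{k+1}\mid i_0,\dots,i_k]\le\mathcal E_k .
\]
\end{lem}
\begin{proof}
Write $i=i_k$, drop the index $i$ from $\tau,s,\rho$, and put $g=z_k-v_i^k$. The scheme gives
\[
\bar p:=p_i^{k+1}+s(p_i^{k+1}-p_i^k)=\lambda_k+\mu_iv_i^k+\rho g .
\]
By \eqref{eq:subgrad}, $z_i^*-z_k\in\partial B_i(p_i^{k+1})$. We add the subgradient inequality at $p_i^*$ to $s$ times the one at $p_i^k$, and obtain
\begin{equation}\label{eq:mono}
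\dual{z_k-z_i^*,\bar p-p_i^*}\le sB_i(p_i^k)-(1+s)B_i(p_i^{k+1}).
\end{equation}

Now introduce the quadratic function
\[
\Phi(\xi)=Q_i(\xi)+\tau\dual{\xi_i-g,\,(G\xi)_i-\rho g}
=Q_i^+(\xi)-\tau\dual{((G+\rho I)\xi)_i,g}+\tau\rho\nm g^2 .
\]
The elementary inequality $4\rho\dual{a,a'}\ge-\nm{a'-\rho a}^2$ and Lemma~\ref{lem:param} show that
\[
\Phi(\xi)\ge Q_i(\xi)-\frac\tau{4\rho}\nm{(G\xi)_i-\rho\xi_i}^2\ge0 .
\]
By the choice of $\Gamma_i$, the minimizer of $\Phi$ is $v^{k+1}-v^k$. Hence $\Phi(\xi)\ge Q_i^+(\xi-v^{k+1}+v^k)$ for all $\xi$. Take $\xi=z^*-v^k$, for which $\xi_i-g=z_i^*-z_k$ and $(G\xi)_i-\rho g=p_i^*-\bar p$. Together with \eqref{eq:mono}, this yields
\begin{equation}\label{eq:pathwise}
Q_i^+(z^*-v^{k+1})+\tau(1+s)B_i(p_i^{k+1})\le Q_i(z^*-v^k)+\tau sB_i(p_i^k).
\end{equation}

It remains to average over $i_{k+1}$. The pair $(v^{k+1},p^{k+1})$ is determined by $i_0,\dots,i_k$. From \eqref{eq:Qdrift} and $Q_l\le\frac32q$, we get
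\[
(1+2\alpha/3)\sum_lP_{il}Q_l\le Q_i^+ .
\]
Likewise, the number $c_j=1+\alpha\sum_lP_{il}h_j(l)$ is at most $3/2$, so \eqref{eq:drift} gives
\[
(1+2\alpha/3)c_j\le c_j+\alpha=\begin{cases}1+\alpha h_j(i),&j\ne i,\\1+\tau,&j=i.\end{cases}
\]
Since $\tau s\le1$, we have $\tau s(1+\tau)\le\tau(1+s)$. Therefore the left side of the claimed inequality is at most the left side of \eqref{eq:pathwise} plus $\sum_{j\ne i}\tau_js_j(1+\alpha h_j(i))B_j(p_j^k)$. Adding the same sum to the right side of \eqref{eq:pathwise} gives $\mathcal E_k$, because $h_i(i)=0$.
\end{proof}

\subsection{The linear rate}
\begin{thm}\label{thm:rate}
Under Assumption~\ref{as:f} with all $\mu_i>0$, the scheme \eqref{eq:scheme}--\eqref{eq:init} satisfies, for every initial state,
\[
\E\nm{\lambda_k-\lambda^*}^2\le4\kappa^2e^{-k/(4T)}\nm{\lambda^*}^2,\qquad\kappa=1+W/\theta .
\]
\end{thm}
\begin{proof}
Let $\xi=v^0-z^*$. Then $\nm{\xi_j}\le w_j\nm{\lambda^*}$, and so $q(\xi)\le W\kappa\nm{\lambda^*}^2$. The subgradient inequality gives
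\[
B_j(p_j^0)\le\dual{\xi_j,\lambda^*-\mu_j\xi_j}\le w_j\nm{\lambda^*}^2/4 .
\]
By Lemma~\ref{lem:param}, $\mathcal E_0\le\frac32(W\kappa+W/4)\nm{\lambda^*}^2\le2\theta\kappa^2\nm{\lambda^*}^2$. On the other hand, $\mathcal E_k\ge\frac12q(z^*-v^k)\ge\frac\theta2\nm{\lambda_k-\lambda^*}^2$. Since $T\ge1$, we have $1+1/(3T)\ge e^{1/(4T)}$, and Lemma~\ref{lem:step} concludes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:D}]
From any state, a given block is missed during $\lceil2\thit\rceil$ steps with probability at most $1/2$. Thus $O(\thit\ln M)$ steps visit every block with probability at least $9/10$. After that, Theorem~\ref{thm:rate} and Markov's inequality show that $O(T\ln(\kappa/\varepsilon))$ steps give the required accuracy with probability at least $9/10$.
\end{proof}

\subsection{The nonergodic mixed-type bound}\label{sec:mixed}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:P}]
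Choose $\gamma$ and $\theta$ by $\gamma D^2=\theta R^2=\varepsilon/5$, and replace $f_i$ by $f_i+\frac\gamma2\nm{A_i\cdot}^2$. A query $(y,\sigma)$ to the new block is the query $(y,\sigma+\gamma)$ to the old one. The new weights $(\mu_i+\gamma)^{-1}$ are at most $5w_i$. Hence the corresponding problem \eqref{eq:D} has
\[
T\le\thit+5RH(w)/\sqrt\varepsilon,\qquad\kappa\le1+25MD^2R^2/\varepsilon^2 .
\]
Let $\lambda^\gamma$ be its solution, and write $x(\lambda)=(x_i(\lambda,\gamma))_i$. The saddle point property of $(x^*,\lambda^*)$ and the minimality of $x(\lambda)$ give, for every $\lambda$,
\begin{equation}\label{eq:sandwich}
-\dual{\lambda^*,Ax(\lambda)-b}\le F(x(\lambda))-F^*\le-\dual{\lambda,Ax(\lambda)-b}+\theta R^2/2 .
\end{equation}
At $\lambda=\lambda^\gamma$ the residual equals $\theta\lambda^\gamma$. So $\nm{\lambda^\gamma}^2\le R\nm{\lambda^\gamma}+R^2/2$, which implies $\nm{\lambda^\gamma}\le3R/2$.

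Run the method with relative accuracy $1/(3\kappa)$. With probability at least $8/10$, it returns $\hat\lambda$ with $\nm{\hat\lambda-\lambda^\gamma}\le R/(2\kappa)$. With probability at least $9/10$, another $O(\thit\ln M)$ steps visit every block and yield $\hat x=x(\hat\lambda)$.

The map $\lambda\mapsto Ax(\lambda)$ is $\theta\kappa$-Lipschitz. Therefore $\nm{A\hat x-b}\le2\theta R\le\varepsilon/R$. Since $\nm{\hat\lambda}\le2R$, \eqref{eq:sandwich} gives $|F(\hat x)-F^*|\le\frac92\theta R^2\le\varepsilon$.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}
In this section, $w$ denotes the weights of the theorem under consideration. We find two heavy sets of blocks between which the chain rarely alternates. We then build an instance on which progress requires alternation.

\subsection{Two heavy sets of small capacity}
Let $S_1,S_2$ be disjoint nonempty sets of blocks. Call $k$ a \emph{departure time} if $i_k$ lies in one of them and the next visit to $S_1\cup S_2$ lies in the other.

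Let $V_j$ be the probability that the chain started at $j$ reaches $S_1$ before $S_2$, so that $V=1$ on $S_1$ and $V=0$ on $S_2$. The entry $((I-P)V)_j$ vanishes outside $S_1\cup S_2$. It equals the probability of departure from $j$ for $j\in S_1$, and minus that probability for $j\in S_2$. Since $\pi^\top(I-P)V=0$, we may define
\begin{equation}\label{eq:cap}
\capa(S_1,S_2):=\sum_{j\in S_1}\pi_j((I-P)V)_j=-\sum_{j\in S_2}\pi_j((I-P)V)_j\le1 .
\end{equation}
If $i_0\sim\pi$, then each $k$ is a departure time with probability $2\capa(S_1,S_2)$.

\begin{lem}\label{lem:sets}
There are disjoint nonempty sets $S_1,S_2$ and a number $\Delta\in[1,2\thit]$ such that
\[
\capa(S_1,S_2)\le\frac1\Delta,\qquad\Delta^2\min\{w(S_1),w(S_2)\}\ge\frac{H(w)^2}{2\ell(w)} .
\]
\end{lem}
\begin{proof}
Let $a=h(i)-h(l)$ attain the maximum in \eqref{eq:H}, and let $c$ be a $w$-weighted median of its entries. After exchanging $i$ and $l$ if necessary, $\sum_jw_j(a_j-c)_+^2\ge H(w)^2/2>0$. Put $t_*=\max_ja_j-c\le2\thit$. For $0<t\le t_*$, set
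\[
S_1(t)=\{j:a_j\ge c+t\},\qquad S_2=\{j:a_j\le c\}.
\]
Then $w(S_1(t))\le W/2\le w(S_2)$. Apply \eqref{eq:adjoint} to the vector $V$ of this pair. By \eqref{eq:cap}, the left side is at least $t\capa(S_1(t),S_2)$, while the right side is at most $1$. Hence
\[
\capa(S_1(t),S_2)\le1/\max\{t,1\}.
\]

Let $\Lambda$ be the maximum of $w(S_1(t))\max\{t,1\}^2$ over $(0,t_*]$. It is attained at one of the values $a_j-c$. For every $t_0\in(0,t_*]$,
\[
\frac{H(w)^2}2\le\int_0^{t_*}2t\,w(S_1(t))\,{\rm d}t\le t_0^2\,w(\{j:a_j>c\})+2\Lambda\ln\frac{t_*}{t_0}.
\]
The first term on the right is at most $\Lambda$ for $t_0=\min\{1,t_*\}$, and also for $t_0=t_*(\min_jw_j/W)^{1/2}$. The better of these two choices gives $H(w)^2/2\le\Lambda\,\ell(w)$. Now take a maximizing $t$, with $S_1=S_1(t)$ and $\Delta=\max\{t,1\}$.
\end{proof}

\subsection{The hard instance}
Fix disjoint nonempty sets with $\capa(S_1,S_2)\le1/\Delta$, and put $\bar\omega=\min\{w(S_1),w(S_2)\}$. The instance has parameters $n\ge3$, $\beta,\delta,R_0>0$ and $0<\omega\le\bar\omega$.

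Let $u_1\in\R^r$ be a fixed unit vector, and let $(u_2,\dots,u_n)$ be a uniformly random orthonormal frame in $u_1^\perp$, independent of the chain. Define the \emph{links}
\[
a_j=(u_j-u_{j+1})/\sqrt2\quad(j<n),\qquad a_n=u_n .
\]
The set $J_1$ of odd indices belongs to $S_1$, and the set $J_2$ of even indices belongs to $S_2$. Links of the same parity are orthonormal. For $\iota=1,2$, let
\[
\chi_\iota(p)=\frac12\sum_{j\in J_\iota}(\dual{a_j,p}-\delta)_+^2,\qquad
\Psi_\iota(p)=\max\big\{\chi_\iota(p),\ \nm p^2-R_0^2\big\}.
\]
Take $A_i=-I$ for all $i$, and $b=-\beta u_1$. For $i\in S_\iota$, put $\omega_i=\omega w_i/w(S_\iota)\le w_i$ and
\begin{equation}\label{eq:hard}
f_i=(\omega_i\Psi_\iota)^*+\frac1{2\omega_i}\nm\cdot^2 .
\end{equation}
For all other blocks, $f_i$ is the indicator function of $\{0\}$. Assumption~\ref{as:f} holds because $1/\omega_i\ge\mu_i$.

For $i\in S_\iota$, the function $\varphi_i=f_i^*$ is $\omega_i$ times the Moreau envelope of $\Psi_\iota$. We have $\Psi_\iota\ge\chi_\iota$, with equality on the ball of radius $R_0$, and $\prox_{\chi_\iota}$ maps this ball into itself. Consequently,
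\begin{equation}\label{eq:phi}
\varphi_i(\lambda)=\frac{\omega_i}4\sum_{j\in J_\iota}(\dual{a_j,\lambda}-\delta)_+^2\qquad\text{for }\nm\lambda\le R_0 .
\end{equation}

\begin{lem}\label{lem:hide}
Let $2\le m<n$, $K\le\Delta(m-1)/10$ and $i_0\sim\pi$. Fix real numbers $c_{m+1},\dots,c_n$. If $r$ is large enough in terms of $K,n,\delta,R_0$, then every vector $\hat g\in\R^r$ computed by a method after $K$ steps satisfies
\[
\Prob\Big(\Big\langle\hat g,\sum_{j>m}c_ju_j\Big\rangle\ge0\Big)>\frac13 .
\]
\end{lem}
\begin{proof}
Define a progress index from the trajectory alone. Set $m_{-1}=1$. Put $m_k=m_{k-1}+1$ if $m_{k-1}<n$ and $i_k$ lies in the set that owns the link $m_{k-1}$. Otherwise put $m_k=m_{k-1}$.

A departure occurs between any two consecutive increases of the index. So $m_{K-1}>m$ requires at least $m-1$ departure times among $0,\dots,K-1$, and Markov's inequality gives
\begin{equation}\label{eq:progress}
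\Prob(m_{K-1}>m)\le\frac{2K}{\Delta(m-1)}\le\frac15 .
\end{equation}

For $i\in S_\iota$, the reply to a query $(y,\sigma)$ is
\[
x=\frac{y-p}{\sigma+1/\omega_i},\qquad p=\prox_{(1+\sigma\omega_i)\Psi_\iota}(y),\qquad
f_i(x)=\dual{p,x}-\omega_i\Psi_\iota(p)+\frac{\nm x^2}{2\omega_i}.
\]
Consider a simulated run in which, at step $k$, the function $\Psi_\iota$ is replaced by the function $\Psi_\iota^k$ that keeps only the links $j<m_k$. Let $p_k$ be the resulting proximal point. By induction, the simulated run up to step $k$ depends only on the trajectory, the random seed and $u_1,\dots,u_{m_k}$.

Work on the event $m_{K-1}\le m$. By construction, the link $m_k$ does not belong to a set containing $i_k$. Thus every omitted link of $\Psi_\iota$ involves only vectors $u_j$ with $j>m_k$. Since $\Psi_\iota\ge\Psi_\iota^k$, the simulated reply is the true one as soon as $\Psi_\iota(p_k)=\Psi_\iota^k(p_k)$.

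This equality holds if $\nm{p_k}^2\ge2R_0^2$, because $\chi_\iota(p)\le\nm p^2/2$. It also holds if $|\dual{u_j,p_k}|\le\delta/2$ for all $j>m_k$. Given the trajectory, the seed and $u_1,\dots,u_{m_k}$, each such $u_j$ is uniform on the unit sphere of a subspace of dimension at least $r-n$. By Chebyshev's inequality and a union bound, the two runs differ on our event with probability at most
\[
\frac{8KnR_0^2}{\delta^2(r-n)},
\]
which is below $1/20$ for large $r$.

On the same event, changing the signs of all of $u_{m+1},\dots,u_n$ leaves the simulated output unchanged, and it preserves the law of the frame. Together with \eqref{eq:progress}, this shows that the probability in the statement is at least $\frac45\cdot\frac12-\frac1{20}>\frac13$.
\end{proof}

\subsection{Proof of the lower bounds}
Combined with Lemma~\ref{lem:sets}, the next result completes the proofs of Theorems~\ref{thm:P} and~\ref{thm:D}.

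\begin{thm}\label{thm:lower}
Let $S_1,S_2$ be disjoint and nonempty, with $\capa(S_1,S_2)\le1/\Delta$ and $0<\Delta\le2\thit$. Put $\bar\omega=\min\{w(S_1),w(S_2)\}$. In the settings of Theorems~\ref{thm:P} and~\ref{thm:D}, respectively,
\[
N\gtrsim\thit+\Delta R\sqrt{\bar\omega/\varepsilon},\qquad
N_\theta\gtrsim\thit+\Delta\sqrt{\bar\omega/\theta}\,\ln(1/\varepsilon).
\]
\end{thm}
\begin{proof}
\emph{The hitting time.} Fix a block $j$ and a vector $a\ne0$. Let $f_j$ be the indicator function of $\{a\}$ or of $\{-a\}$, let all other $f_i$ be the indicator function of $\{0\}$, and let $b=0$. Take $A_j=0$ for \eqref{eq:P} and $A_j=I$ for \eqref{eq:D}. No output is acceptable for both signs, and the sign is invisible until $j$ is visited.

So a success probability of $2/3$ after $K$ steps forces a visit to $j$ with probability at least $1/3$, from every initial state. Repeating such trials gives $h_j(i)\le3K$. Hence
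\begin{equation}\label{eq:thit}
\thit\le3N,\qquad\thit\le3N_\theta .
\end{equation}

\emph{The constrained problem.} Put $n=\lfloor R\sqrt{\bar\omega/(32\varepsilon)}\rfloor$. We claim that $N\ge\Delta(n-2)/10$, and may assume $n\ge3$. Choose
\[
m=n-1,\qquad\omega=32n^2\varepsilon/R^2,\qquad\beta=\omega R/(8n^{3/2}),\qquad R_0=R .
\]
Let $t_j=\sqrt2\beta$ for $j<n$ and $t_n=\beta$. Then
\[
\sum_jt_ja_j=\beta u_1,\qquad\sum_jt_j^2/\omega<2n\beta^2/\omega=\varepsilon .
\]
Define $\lambda^*$ in the span of the frame by $\dual{a_j,\lambda^*}=\delta+2t_j/\omega$ for all $j$. At $\delta=0$ its coordinates lie in $[0,4n\beta/\omega]$, so its norm is at most $R/2$. Hence $\nm{\lambda^*}<R$ for small $\delta>0$.

By \eqref{eq:phi}, the vectors $x_i^*=\nabla\varphi_i(\lambda^*)$ equal $(\omega_i/\omega)\sum_{j\in J_\iota}t_ja_j$ for $i\in S_\iota$, and vanish for the other blocks. They sum to $\beta u_1$, so $(x^*,\lambda^*)$ is a saddle point. Since $\omega_i\le w_i\le D^2/\varepsilon$, for small $\delta$ we have
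\[
\sum_i\nm{x_i^*}^2\le\frac{D^2}\varepsilon\sum_j\frac{t_j^2}\omega\le D^2,\qquad
F^*=\sum_j\Big(\frac{t_j^2}\omega+\delta t_j\Big)\le\varepsilon .
\]
Thus the instance belongs to the class for every frame.

Let $S$ be the set that owns the link $m$, and put
\[
\lambda'=\frac R{\sqrt n}\sum_{j\le m}u_j,\qquad\lambda''=\lambda'+\frac R{\sqrt n}u_n .
\]
By \eqref{eq:phi}, $\varphi_i(\lambda'')=0$ for $i\in S$, and $\varphi_i(\lambda')=0$ for all other $i$. For an output $\hat x$, let $\hat g=\sum_{i\in S}\hat x_i$. The Fenchel--Young inequality and $\beta R/\sqrt n=4\varepsilon$ give
\[
F(\hat x)\ge\Big\langle\lambda',\sum_i\hat x_i\Big\rangle+\frac R{\sqrt n}\dual{u_n,\hat g}
\ge4\varepsilon-R\nm{A\hat x-b}+\frac R{\sqrt n}\dual{u_n,\hat g}.
\]
If $\dual{u_n,\hat g}\ge0$, then $F(\hat x)-F^*+R\nm{A\hat x-b}\ge3\varepsilon$, and the method fails. By Lemma~\ref{lem:hide}, this has probability above $1/3$ whenever $K\le\Delta(n-2)/10$. By averaging, the same is true for some fixed frame and some initial state. This proves the claim.

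\emph{The finite sum.} Put $m=\lceil\frac12\sqrt{\bar\omega/\theta}\ln(1/\varepsilon)\rceil-1$. We claim that $N_\theta\ge\Delta(m-1)/10$, and may assume $m\ge2$. Choose $\omega=\bar\omega$, $\beta=1$ and $R_0=2/\theta$. The minimizer of
\[
\frac\omega4\sum_{j=1}^n(\dual{a_j,\lambda}-\delta)_+^2-\dual{u_1,\lambda}+\frac\theta2\nm\lambda^2
\]
has norm at most $1/\theta$. By \eqref{eq:phi}, it is the solution $\lambda^*=\sum_jc_ju_j$ of \eqref{eq:D}. The numbers $c_j$ do not depend on the frame, and they are continuous in $\delta\ge0$.

At $\delta=0$, substitution into the optimality conditions shows that $c_j$ is a positive constant times $\sinh(\nu(n+\frac12-j))$, where $\sinh(\nu/2)=\sqrt{\theta/\omega}$. Let $\lambda^{\rm t}=\sum_{j>m}c_ju_j$. Then $\nm{\lambda^{\rm t}}/\nm{\lambda^*}\to e^{-\nu m}$ as $n\to\infty$. Since $\nu\le2\sqrt{\theta/\omega}$, this limit exceeds $\varepsilon$. We can therefore fix a large $n$ and a small $\delta>0$ with $\nm{\lambda^{\rm t}}>\varepsilon\nm{\lambda^*}$.

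If $\dual{\hat\lambda,\lambda^{\rm t}}\le0$, then $\nm{\hat\lambda-\lambda^*}\ge\nm{\lambda^{\rm t}}$, and the method fails. Lemma~\ref{lem:hide} with $\hat g=-\hat\lambda$ proves the claim.

\emph{Conclusion.} The two claims give
\[
10N+3\Delta\ge\Delta R\sqrt{\bar\omega/(32\varepsilon)},\qquad
10N_\theta+2\Delta\ge\tfrac12\Delta\sqrt{\bar\omega/\theta}\,\ln(1/\varepsilon).
\]
The theorem follows from $\Delta\le2\thit$ and \eqref{eq:thit}.
\end{proof}

\begin{rem}
The proofs in this section remain valid if the method is told the whole trajectory of the chain in advance.
\end{rem}

\section{Examples}\label{sec:examples}
\subsection{Gauss--Seidel order}
For the cyclic order, $h_j(i)=(j-i)\bmod M$. For $i\ne l$, the vector $h(i)-h(l)$ takes two values that differ by $M$, on two complementary arcs. Hence
\[
H(w)^2=M^2\max_{S\ {\rm arc}}\frac{w(S)\,(W-w(S))}W\asymp M^2\big(W-\max\nolimits_iw_i\big).
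\]
To see the last step, note that one of the two arcs misses the heaviest block. Conversely, some initial arc has weight within $\frac12\max_iw_i$ of $W/2$.

Let $i_*$ be a block with the smallest $\mu_i$. By Theorem~\ref{thm:P}, the optimal number of sweeps is, up to logarithmic factors,
\[
1+\bigg(\sum_{i\ne i_*}\min\Big\{\frac{D^2R^2}{\varepsilon^2},\frac{R^2}{\mu_i\varepsilon}\Big\}\bigg)^{1/2}.
\]
The hardest block does not enter this expression. For $M=2$, the same phenomenon appears in the semi-implicit rates of \cite[Theorems 3.1 and 3.2]{LZ}.

\subsection{Transitive chains and the intersection time}
A chain is \emph{lazy} if $P_{ii}\ge1/2$ for all $i$. It is \emph{transitive} if the permutations that preserve $P$ act transitively on the states. Let $t_{\rm int}$ be the expected first time at which the ranges of two independent copies intersect, maximized over their initial states. Peres, Sauerwald, Sousi and Stauffer \cite{PSSS} proved that a lazy, reversible, transitive and irreducible chain with eigenvalues $1=\varrho_1>\varrho_2\ge\dots\ge\varrho_M$ satisfies
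\begin{equation}\label{eq:psss}
t_{\rm int}\asymp\sqrt\Sigma,\qquad\Sigma:=\sum_{j\ge2}(1-\varrho_j)^{-2}.
\end{equation}

\begin{coro}\label{cor:int}
Consider $\min_\lambda\frac1M\sum_ig_i(\lambda)+\frac\theta2\nm\lambda^2$ with convex $L$-smooth $g_i$, sampled along a lazy, reversible, transitive and irreducible chain. For $0<\varepsilon\le1/2$,
\[
\thit+\frac{t_{\rm int}}{\sqrt{\ln M}}\sqrt{\frac L\theta}\,\ln\frac1\varepsilon\ \lesssim\ N_\theta\ \lesssim\
\Big(\thit+t_{\rm int}\sqrt{\frac L\theta}\Big)\ln\frac{M(1+L/\theta)}\varepsilon .
\]
The upper bound uses gradients only. The lower bound also allows proximal queries.
\end{coro}
\begin{proof}
This is \eqref{eq:D} with $w_i=L/M$, since the known linear term can be absorbed into one summand. Thus $H(w)=\sqrt L\,H_0$, where $H_0:=H(\one/M)$.

Here $\pi$ is uniform and $P$ is symmetric. Let $Z$ be the pseudoinverse of $I-P$. By \eqref{eq:adjoint}, $h(i)-h(l)$ equals $MZ(e_l-e_i)$ up to a constant vector. Hence
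\[
H_0^2=M\max_{i,l}\nm{Ze_i-Ze_l}^2 .
\]
Transitivity gives $\nm{Ze_i}^2=\Sigma/M$, so $H_0^2\le4\Sigma$. Averaging over $l$ and using $Z\one=0$ gives $H_0^2\ge2\Sigma$. Now apply \eqref{eq:psss} and Theorem~\ref{thm:D}.
\end{proof}

For the lazy simple random walk on $\mathbb Z_n^d$, with $d$ fixed and $M=n^d$, the eigenvalues of $I-P$ are comparable to $|k|^2/n^2$ for integer vectors $k\in(-n/2,n/2]^d$. Thus $\Sigma$ is comparable to $n^4\sum_{k\ne0}|k|^{-4}$. Table~\ref{tab} collects the resulting values. The hitting times are standard \cite{LP}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Schedule&$\thit$&$H_0$\\
\midrule
independent uniform sampling&$M$&$\sqrt M$\\
cyclic order&$M$&$M$\\
torus, $d=1$&$M^2$&$M^2$\\
torus, $d=2$&$M\ln M$&$M$\\
torus, $d=3$&$M$&$M^{2/3}$\\
torus, $d=4$&$M$&$\sqrt{M\ln M}$\\
torus, $d\ge5$&$M$&$\sqrt M$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude, with constants depending on $d$. Up to logarithmic factors, the finite-sum complexity is $\thit+H_0\sqrt{L/\theta}$.}
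\label{tab}
\end{table}

\begin{rem}
In every row except $d=4$, Theorem~\ref{thm:lower} gives the lower bound without the factor $1/\sqrt{\ln M}$. For independent sampling and for $d\ge5$, take two single blocks, whose capacity is at most $1/M$. For the cyclic order, take two complementary arcs of nearly equal length, whose capacity is $1/M$. For $d\le3$, take two slabs whose widths and mutual distance are of order $n$, so that their capacity is $O(n^{-2})$.
\end{rem}

\section{Conclusions and Discussions}\label{sec:conclu}
For every irreducible Markov schedule with known transition matrix, the two numbers $\thit$ and $H(w)$ determine the dimension-free complexity of splitting with exact block subproblems, up to logarithmic factors. The same vectors $h(i)-h(l)$ drive both bounds. Their norm limits the step size for which the Lyapunov function stays positive, and their level sets carry the hard instance. Three questions remain open.

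\subsection{The logarithmic factors}
The factor $\sqrt{\ell(w)}$ comes from passing between a weighted $\ell_2$ norm and its weak-type counterpart in Lemma~\ref{lem:sets}. On the four-dimensional torus, our bounds leave the coefficient between $\sqrt M$ and $\sqrt{M\ln M}$. The logarithm in the upper bound of Theorem~\ref{thm:P} comes from covering the blocks and from solving one regularized problem to high accuracy. Time-varying scaling factors, as in \cite{LZ}, might remove the second source.

\subsection{Local implementation}
We count block subproblems. The scheme \eqref{eq:scheme} also adds a multiple of one vector to each of $M$ stored vectors, which costs $O(Mr)$ operations per step. The lower bounds apply in particular to token algorithms, which keep the block data at the nodes and carry only $O(1)$ vectors along the walk. We do not know whether such algorithms can attain them.

\subsection{Unknown transition probabilities}
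The gains $\Gamma_i$ are computed from the hitting times of $P$. We have not determined whether the same complexity is attainable when the chain must be learned from its trajectory.

\end{document}
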